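\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}

\title{The price of depth in optimal training of neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that ReLU networks with $L$ hidden layers and $n$ parameters can fit given data with loss $n^{-s}$. We study how much of the rate $s$ a polynomial-time training algorithm can recover, assuming that local pseudorandom generators with polynomial stretch exist. For one input variable, the best rate is exactly $s/\lceil L/2\rceil$, and a hierarchical algorithm attains it. In this case, optimal training in the sense of adaptive finite elements is possible against two hidden layers and impossible against three. For $d$ uniformly distributed inputs, polynomially bounded weights and odd $L\ge3$, the best rate for the generalization error is exactly $s/(1+d(L-1)/2)$. In the remaining cases, we determine the denominator up to an additive $d-1$. The guarantees for the algorithms are unconditional and need no stability assumption.
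\end{abstract}

\section{Introduction}
Approximation theory shows that deep networks can be far more economical than classical discretizations. To profit from this, one has to find the weights. For adaptive finite elements, the corresponding problem has a very satisfactory solution: whenever some sequence of admissible meshes achieves a convergence rate, the adaptive algorithm achieves it too~\cite{bdd,stevenson}. Feischl, Rieder and Zehetgruber~\cite{frz} asked whether deep learning admits a theory of the same kind. Their ideal is a training algorithm with the property
\begin{equation}\label{eq:ideal}
\text{best loss with $n$ parameters}\lesssim n^{-s}
\quad\Longrightarrow\quad
\text{computed loss with $n$ parameters}\lesssim n^{-s}.
\end{equation}
They grow a network by adding small blocks, and they prove a weaker form of~\eqref{eq:ideal} under a stability assumption on the competing networks.

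We show that~\eqref{eq:ideal} is out of reach for every polynomial-time algorithm, under a standard cryptographic assumption, and we identify what takes its place. The failure occurs already for one input variable, three hidden layers, exact data and weights of moderate size. In one variable, the reason can be stated simply. A network with widths $w_1,\dots,w_L$ has about $\sum_i w_iw_{i+1}$ parameters, but it can have about $\prod_i w_i$ linear pieces. We show that the second number is, up to an arbitrarily small power, the size an efficient algorithm needs to match the network. Thus, in the worst case, no efficient training method has a better rate than adaptive linear splines.

\subsection{Contributions of this work}
Let $d$ be the input dimension and $L\ge2$ the number of hidden layers. Both are fixed. Put
\[
k:=\lceil L/2\rceil,\qquad \gamma_-:=d(k-1)+1,\qquad \gamma_+:=dk.
\]
All impossibility statements rely on Assumption~\ref{ass:prg}.
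\begin{itemize}
\item For arbitrary data, a polynomial-time hierarchical algorithm matches the loss of every network with $n$ parameters and uses $O(n^{\gamma_++\eps})$ parameters itself (Theorem~\ref{thm:instance}).
\item The best rate of polynomial-time training lies between $s/\gamma_+$ and $s/\gamma_-$ (Theorem~\ref{thm:main}). Hence~\eqref{eq:ideal} fails for all $L\ge3$ in every dimension. For $d=1$, the best rate is exactly $s/\lceil L/2\rceil$.
\item For $d=1$, the result is sharp for each profile of polynomially growing widths: the necessary size is $(w_1\cdots w_L)^{1\pm\eps}$ (Corollary~\ref{cor:arch}).
\item For uniformly distributed inputs and polynomially bounded weights, a second algorithm closes the gap in every dimension if $L$ is odd. The best rate is then exactly $s/\gamma_-$ (Theorem~\ref{thm:gen}). For three hidden layers, this is $s/(d+1)$.
\end{itemize}

\subsection{Other approaches and related work}
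Exact training of shallow networks is NP-hard already in dimension two~\cite{fh}, and minimizing the number of neurons in two hidden layers is NP-hard as well~\cite{lee}. Hardness of exact minimization does not decide~\eqref{eq:ideal}, which tolerates constant factors in both size and loss. The works~\cite{dv,cgkm} exclude efficient learning under cryptographic assumptions, and~\cite{dv} uses local generators, as we do. There, the input dimension grows with the size. For fixed dimension and depth, learning in polynomial time is possible and the question is the exponent. We are not aware of earlier work that determines it. The theory-to-practice gap of~\cite{gv,bgv} concerns the number of samples. Our lower bounds persist for any polynomial number of samples.

Several ingredients are classical. That pseudorandomness prevents efficient compression is the idea behind natural proofs~\cite{rr}. Lemma~\ref{lem:tensor} is a variant of the constructions in~\cite{ggm,nr}, and folding the input by sawtooth functions goes back to~\cite{montufar,telgarsky}. The difficulty here is that a sharp exponent leaves no layers to spare for evaluating the generator. In particular, the last hidden layer has to evaluate it and create new oscillations at the same time.

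On the algorithmic side, the bound $O(n^{\lceil L/2\rceil})$ for the number of pieces of a univariate network is due to~\cite{gknv}. Our algorithm for $d=1$ is this fact combined with dynamic programming~\cite{bellman}. For $d\ge2$, we use hierarchical cuttings in the spirit of~\cite{chazelle}, penalized selection of partitions as in~\cite{donoho}, and the sparsity of hyperplane singularities in ridgelet frames~\cite{candes,go}.

\section{Notation and Definitions}
We use the activation $\phi(x)=\max\{x,0\}$. A network with architecture $\chi=(w_0,\dots,w_{L+1})$, where $w_0=d$ and $w_{L+1}=1$, alternates affine maps $\R^{w_i}\to\R^{w_{i+1}}$ with $\phi$. The output is not activated. The architecture has $\#\chi=\sum_i(w_i+1)w_{i+1}$ parameters. The \emph{size} of a network is the number of its non-zero weights and biases. We write $\Sigma_{n,L}$ for the functions realized with $L$ hidden layers and size at most $n$. (In~\cite{frz}, the letters $d$ and $L$ have other meanings.)

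We put $[m]=\{0,\dots,m-1\}$. Hidden constants may depend on $d$, $L$ and other fixed parameters, but never on the data or the size.

\subsection{Loss function and training data}
Training data are rational points $x_1,\dots,x_N\in[0,1]^d$ with rational responses $y_i\in[-1,1]$. The loss is
\[
\LL(F)=\frac1N\sum_{i=1}^N|y_i-F(x_i)|^2 .
\]
The data \emph{have rate $s>0$} if $\inf_{G\in\Sigma_{n,L}}\LL(G)\le n^{-s}$ for all $n\in\N$.

\subsection{Hierarchical algorithm and definition of optimality}
\begin{definition}\label{def:opt}
A possibly randomized algorithm is \emph{efficient} if, given data and a budget $n$, it runs in time polynomial in $n$ and the bit length of the data, and returns a network of size at most $n$ with $n^{o(1)}$ layers. We denote by $t_{\rm train}(s)$ the supremum of all $t$ for which there are an efficient algorithm and a constant $C$ such that, for all data of rate $s$ and all $n$, the output satisfies $\LL(F)\le Cn^{-t}$ with probability at least $2/3$.
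\end{definition}

The ideal~\eqref{eq:ideal} requires $t_{\rm train}(s)\ge s$. The output may be much deeper than its competitors. The mild bound on its depth only prevents storing the whole data set in the digits of a few very long weights.

Let $X$ be the set of data points. Let $\mathcal S$ consist of the non-empty sets obtained by intersecting $X$ with $d+1$ open half-spaces.

\begin{algorithm}[Hierarchical algorithm]\label{alg:one}
Input: data, branching number $B$, number of blocks $M$.
\begin{enumerate}
\item For each $S\in\mathcal S$, compute an affine least-squares fit $a_S$ to the data in $S$ and its sum of squared errors $e(S)$.
\item In order of increasing $|S|$ and for $1\le j\le M$, let $E(S,j)$ be the minimum of $e(S)$ and of all sums $\sum_{i=1}^pE(S_i,j_i)$, where $2\le p\le B$, the sets $S_i\in\mathcal S$ partition $S$, and $\sum_ij_i\le j$.
\item Trace back a partition of $X$ that realizes $E(X,M)$. For each of its parts $S$, find affine functions $l_0,\dots,l_d$ such that $g_S:=\sum_i\phi(l_i)$ vanishes on $S$ and is at least $|a_S|$ on $X\setminus S$.
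\end{enumerate}
Output: $F=\sum_S\big(\phi(\phi(a_S)-g_S)-\phi(\phi(-a_S)-g_S)\big)$.
\end{algorithm}

\begin{remark}
As in~\cite{frz}, the output is a sum of blocks of one small architecture, here $\chi^\star=(d,d+3,2,1)$, and each block adds at most $\#\chi^\star$ parameters. The block of $S$ equals $a_S$ on $S$ and vanishes on the other data points, so there is no cancellation between blocks. Our bounds remain valid if the competitors are measured by $\#\chi$ instead of their size. For $d=1$, this also applies to the output, since a shallow network of width $O(M)$ reproduces it on $X$.
\end{remark}

\subsection{Neural network calculus}
Continuous piecewise affine functions of one variable with a common set of $p$ breakpoints are all affine combinations of the same $p+2$ neurons. Hence they can be handed to the next layer at the cost of width $p+2$, however many of them there are. A \emph{table} is such a function that takes prescribed constant values on finitely many disjoint closed intervals, interpolates linearly between them, and is constant beyond the outermost ones. A non-negative quantity is carried through a layer by one neuron.

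The following observation lets a single layer multiply a fixed bump by a Boolean function.

\begin{lemma}\label{lem:and}
Let $R\ge2$ and $\psi(\tau):=\sum_{j=0}^R(-1)^j\binom Rj\phi(\tau-j)$. Then $\psi$ vanishes outside $(0,R)$ and $\psi(\tau)=\tau$ on $[0,1]$. For each $Q\colon\{0,1\}^R\to\{\pm1\}$, there is a network $H_Q$ with one hidden layer of width $4^R$ such that
\begin{align*}
H_Q(\tau,z)&=Q(z)\psi(\tau)&&\text{for }\tau\in\R,\ z\in\{0,1\}^R,\\
H_Q(\tau,z)&=0&&\text{for }\tau\le0,\ z\in[0,1]^R.
\end{align*}
\end{lemma}
\begin{proof}
The function $\psi$ is an $R$-th difference of $\phi$, and such differences annihilate affine functions. This gives the first claim. Define
\[
\Lambda(\tau,\zeta):=\sum_{S\subseteq[R]}(-1)^{|S|}\phi\Big(\tau-\sum_{r\in S}\zeta_r\Big).
\]
If some $\zeta_r$ is zero, the terms cancel in pairs. If all $\zeta_r$ equal one, then $\Lambda=\psi(\tau)$. If $\tau\le0$ and $\zeta\ge0$, every term vanishes. For $p\in\{0,1\}^R$, put $z_r^p=z_r$ if $p_r=1$ and $z^p_r=1-z_r$ otherwise. Then $H_Q(\tau,z):=\sum_pQ(p)\Lambda(\tau,z^p)$ has the stated properties.
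\end{proof}

\section{Optimal rates of hierarchical training}
A sequence of random bit strings, indexed by $m$ and of length polynomial in $m$, is \emph{pseudorandom} if every family of circuits of polynomial size accepts it with the same probability as a uniform string, up to an error $m^{-\omega(1)}$. The lower bounds use the following assumption.

\begin{assumption}\label{ass:prg}
There are constants $\vartheta>0$ and $D_0$, and maps $\Gamma_m\colon\{0,1\}^m\to\{0,1\}^{\lceil m^{1+\vartheta}\rceil}$, such that each output bit depends on at most $D_0$ input bits and the image of a uniform seed is pseudorandom.
\end{assumption}

This is the existence of a generator with polynomial stretch in $\mathrm{NC}^0$. It is one of the assumptions underlying indistinguishability obfuscation in~\cite{jls}. See~\cite{goldreich,ak} for candidates. We do not rely on any particular one.

\subsection{Pseudorandom networks}
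Throughout this subsection, Assumption~\ref{ass:prg} is in force and $m$ is large.

\begin{lemma}\label{lem:tensor}
Fix $c,J\in\N$. There are $D\ge2$, maps $e_r\colon[m^c]\to[m]$ for $r\in[D]$, and a function $Q\colon\{0,1\}^{D^J}\to\{\pm1\}$, with $D$ independent of $m$, such that
\begin{equation}\label{eq:tensor}
b(u_1,\dots,u_J):=Q\Big(\big(K(e_{r_1}(u_1),\dots,e_{r_J}(u_J))\big)_{r\in[D]^J}\Big),\qquad u_j\in[m^c],
\end{equation}
is pseudorandom for uniformly random $K\colon[m]^J\to\{0,1\}$.
\end{lemma}
\begin{proof}
Maps with circuits of polynomial size preserve indistinguishability. Composing a constant number of the maps from Assumption~\ref{ass:prg} therefore gives a generator with at least $m^{c+1}$ outputs, each depending on a constant number $D\ge2$ of seed bits. There are only $2^{2^D}$ functions of $D$ bits, so $m^c$ of the outputs use the same function $P$. Keep only those. The resulting generator $\Gamma$ maps a seed $\sigma$ to the bits $P(\sigma(e_0(u)),\dots,\sigma(e_{D-1}(u)))$, $u\in[m^c]$.

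Apply $\Gamma$ to every fibre of the array $K$ along the first axis, then to every fibre of the result along the second axis, and so on. One such step maps a uniform array to a pseudorandom one, as is seen by replacing the polynomially many independent outputs by uniform strings one at a time. Hence it also maps a pseudorandom array to a pseudorandom one. After $J$ steps and a conversion of bits to signs, we obtain~\eqref{eq:tensor}, where $Q$ is the $J$-fold iterate of $P$.
\end{proof}

The next lemma is the core of the lower bounds.

\begin{lemma}\label{lem:net}
Fix $c\in\N$, let $1\le q_1,\dots,q_L\le m^c$ be integers, and put $N:=(q_1\cdots q_{L-2})^d\,q_{L-1}q_L$. There are functions $f_b\colon[0,1]^d\to\R$ for $b\in\{\pm1\}^N$, and disjoint sets $E_\nu$ and points $x_\nu\in E_\nu$ for $\nu\in[N]$, with the following properties. The constants $C_0\ge1$ and $c_0>0$ do not depend on $m$.
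\begin{enumerate}
\item[(i)] We have $|f_b|\le C_0$. The function $f_b$ has Lipschitz constant $m^{O(1)}$ and can be evaluated in polynomial time from $b$.
\item[(ii)] Each $E_\nu$ is a union of $O(1)$ boxes and has volume $c_0/N$. The boxes and $x_\nu$ have rational coordinates with $O(\log m)$ bits. For all $b$, we have $b_\nu f_b\ge1/2$ on $E_\nu$ and $f_b(x_\nu)=b_\nu$.
\item[(iii)] There is a pseudorandom $b$ such that $f_b$ is always a network with $L$ hidden layers of widths
\[
w_i\lesssim q_i\quad(i\ne L-1),\qquad w_{L-1}\lesssim m^{d(L-2)}q_{L-1}.
\]
Both $\#\chi$ and the moduli of its parameters are $O(m^{dL}\max_{i<L}q_iq_{i+1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:tensor} with $J=d(L-2)+2$, and let $\psi$ be the function from Lemma~\ref{lem:and} for $R=D^J$.

\emph{Step 1: The functions.} For $u\in[q]$, let $I^q_u=[\frac{4u+1}{4q},\frac{4u+3}{4q}]$. Let $S_q$ be a symmetric hat of height one on each $I_u^q$ and zero elsewhere. For each coordinate $j=1,\dots,d$, define
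\[
\rho_{0,j}=x_j,\qquad \rho_{i,j}=S_{q_i}(\rho_{i-1,j})\quad(1\le i\le L-2),\qquad\rho_j=\rho_{L-2,j}.
\]
Put
\[
T(x):=S_{q_{L-1}}(\rho_1)-\sum_{j=2}^d\phi(1-2\rho_j).
\]
Suppose that $T(x)>0$. Then $\rho_1$ lies in the interior of some $I_v^{q_{L-1}}$, and all $\rho_j$ are positive. Going backwards, each $\rho_{i-1,j}$ with $1\le i\le L-2$ lies in the interior of some interval $I^{q_i}_\bullet$. We list the indices of these intervals as $u=(u_1,\dots,u_{J-2})$ and call $(u,v)$ the digits of $x$. They are locally constant on $\{T>0\}$.

There are $N$ triples $\nu=(u,v,t)$ with $t\in[q_L]$. Define $f_b(x)=0$ if $T(x)\le0$, and otherwise
\[
f_b(x):=\sum_{t\in[q_L]}b\big(u(x),v(x),t\big)\,\psi\big(R(q_LT(x)-t)\big).
\]
At most one term is non-zero, and all terms tend to zero as $T\to0$. This gives~(i).

\emph{Step 2: The sets.} Let $E_{(u,v,t)}$ consist of the points with digits $(u,v)$, with $\rho_j\ge1/2$ for $j\ge2$, and with $R(q_LT-t)\in[1/2,1]$. If $\rho$ is uniform in $[0,1]$, it lies in $I_u^q$ with probability $1/(2q)$, and conditionally on this, $S_q(\rho)$ is uniform again. Hence
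\[
|E_\nu|=\prod_{i\le L-2}(2q_i)^{-d}\cdot(2q_{L-1})^{-1}\cdot2^{1-d}\cdot(2Rq_L)^{-1}=c_0/N.
\]
Inverting the affine branches of the hats produces the boxes and a point $x_\nu$ with $R(q_LT-t)=1$. Since $\psi(\tau)=\tau$ on $[0,1]$, we obtain~(ii).

\emph{Step 3: The network.} Let $b$ be the restriction of~\eqref{eq:tensor} to our triples. It is pseudorandom.

Layer $i\le L-2$ computes the $\rho_{i,j}$. Using the same breakpoints, it also evaluates at $\rho_{i-1,j}$ the tables that take the value $e_p(\bullet)$ on $I^{q_i}_\bullet$, for $p\in[D]$. We accumulate these values in $O(1)$ non-negative running sums. Thus, layer $L-1$ receives for each $r\in[D]^J$ a number $A_r$ with
\[
A_r=\sum_{j=1}^{J-2}m^{j-1}e_{r_j}(u_j)\qquad\text{whenever }T(x)>0.
\]
This needs widths $O(q_i)$.

Layer $L-1$ computes $T$. In addition, for each $r\in[D]^J$ and $t\in[q_L]$, it evaluates at $A_r+\rho_1$ the table with the value
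\[
K\big(a,e_{r_{J-1}}(v),e_{r_J}(t)\big)\quad\text{on}\quad a+I_v^{q_{L-1}},\qquad a\in[m^{J-2}],\ v\in[q_{L-1}].
\]
Here $a$ is identified with its digits in base $m$. Call the result $z_{t,r}\in[0,1]$. The breakpoints do not depend on $t$, so the width is $O(m^{J-2}q_{L-1})$. If $T(x)>0$, then $z_t=(z_{t,r})_r$ is a vector of bits with $Q(z_t)=b(u,v,t)$.

Layer $L$ and the output compute $\sum_{t}H_Q(R(q_LT-t),z_t)$, with width $4^Rq_L$. By the two identities of Lemma~\ref{lem:and}, this equals $f_b(x)$ for $T(x)>0$ as well as for $T(x)\le0$. All slopes in layer $i<L$ are $O(m^{J-2}q_i)$, and the last layer multiplies $T$ by $Rq_L$. This gives the bound on the parameters.
\end{proof}

\begin{lemma}\label{lem:incompressible}
Let $b\in\{\pm1\}^N$ be pseudorandom, with $m\le N\le m^{O(1)}$, and fix $\delta>0$. Suppose that a randomized circuit of polynomial size maps $b$ to a network $F$ of size at most $N^{1-\delta}$ with $N^{o(1)}$ layers. Let $x'_\nu$, $\nu\in[N]$, be points of polynomial bit length, chosen independently of $b$ and of the coins of the circuit. Then the probability that $b_\nu F(x'_\nu)>0$ for at least $3N/4$ indices tends to zero.
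\end{lemma}
\begin{proof}
By averaging, we may fix the points. A circuit of polynomial size can compute $F$, check its size and depth, and test the event. It therefore suffices to treat uniform $b$.

Put $n=N^{1-\delta}$. After neurons without outgoing weights are deleted, there are $\exp(O(n\log n))$ possible graphs for $F$, each with $O(n)$ parameters. A ReLU network with a fixed graph, $W$ parameters and $\ell$ layers has VC dimension $O(W\ell\log W)$~\cite{bhlm}. By Sauer's lemma, all admissible networks together produce $\exp(N^{1-\delta+o(1)})$ patterns $(\mathbf 1[F(x_\nu')>0])_\nu$. By Hoeffding's inequality, each pattern agrees with $b$ in at least $3N/4$ places with probability at most $e^{-N/8}$. A union bound finishes the proof.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:one}}
A \emph{subdivision tree} is a finite rooted tree of closed $d$-simplices in which the children of each inner node have disjoint interiors and their union is that node.

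We use the cutting lemma~\cite{cf} in its weighted form~\cite{matousek}: for every finite multiset $H$ of hyperplanes and every $r>1$, a simplex can be subdivided into $O(r^d)$ simplices whose interiors each meet at most $|H|/r$ members of $H$. This can be achieved for two multisets at once with at most $C_dr^d$ simplices. Indeed, give both the same total weight and apply the lemma with $2r$.

\begin{lemma}\label{lem:tree}
For each $\eps>0$, there is $B$ such that the following holds for all $G\in\Sigma_{n,L}$. Every simplex is the root of a subdivision tree with at most $B$ children per node and $O(n^{\gamma_++\eps})$ leaves, on each of which $G$ is affine. For $d=1$, one may take $\eps=0$ and $B=2$. Moreover:
\begin{enumerate}
\item[(a)] If $G$ has widths $w_1,\dots,w_L$, then $O((w_1\cdots w_L)^{d+\eps})$ leaves suffice.
\item[(b)] If $L$ is odd, then $O(n^{d(k-1)+\eps})$ leaves suffice to make the preactivations of layer $L$ affine on each leaf.
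\end{enumerate}
\end{lemma}
\begin{proof}
We remove two layers at a time. Suppose that the preactivations of some layer are affine on a simplex $\Delta$. Call it the first layer, and call the next one the second. A neuron \emph{crosses} a simplex $\sigma\subseteq\Delta$ if its preactivation takes both signs there. A neuron of the second layer is \emph{settled} on $\sigma$ if no neuron connected to its input crosses $\sigma$. Its preactivation is then affine on $\sigma$.

Let $H_1(\sigma)$ contain the zero hyperplane of each first-layer neuron that crosses $\sigma$, once for each non-zero outgoing weight. Let $H_2(\sigma)$ contain the zero hyperplanes of the settled second-layer neurons that cross $\sigma$. At most $|H_1(\sigma)|$ neurons are not settled. Hence a cutting for both multisets yields children $\sigma'$ with
\[
|H_1(\sigma')|\le|H_1(\sigma)|/r,\qquad|H_2(\sigma')|\le|H_2(\sigma)|/r+|H_1(\sigma)|.
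\]
Both multisets have at most $n$ elements on $\Delta$. By induction, after $j$ generations,
\[
|H_1|\le nr^{-j},\qquad |H_2|\le(1+jr)nr^{-j}\le rn(r/2)^{-j}.
\]
Let $r>2$. Both multisets are empty as soon as $j>\log(rn)/\log(r/2)$, and then the preactivations of the following layer are affine on each leaf. The number of leaves is at most
\[
(C_dr^d)^j\lesssim n^{\log(C_dr^d)/\log(r/2)}\le n^{d+\eps/k}
\]
if $r$ is a sufficiently large constant. We repeat this $k$ times, without a second layer in the last round if $L$ is odd. This proves the main claim. Stopping after $k-1$ rounds proves~(b). For~(a), remove one layer at a time by cutting its $w_i$ hyperplanes.

If $d=1$, the first layer contributes at most $n$ breakpoints. A second-layer neuron with $p\ge1$ inputs has a preactivation with at most $p+1$ pieces, so it adds at most $2p$ breakpoints. Each round thus splits an interval into at most $3n+1$ intervals. Every partition into intervals arises from a binary tree.
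\end{proof}

\begin{theorem}\label{thm:instance}
For each $\eps>0$, there are $B$ and $C$ such that Algorithm~\ref{alg:one} runs in polynomial time and returns, for all data, a network $F$ of size at most $M\#\chi^\star$ with
\[
\LL(F)\le\inf_{G\in\Sigma_{n,L}}\LL(G)\qquad\text{whenever }M\ge Cn^{\gamma_++\eps}.
\]
For $d=1$, this holds with $\eps=0$.
\end{theorem}
\begin{proof}
Half-spaces cut $O(N^d)$ subsets out of $X$. They can be listed by adding one point at a time and testing separability by linear programming. This also gives rational affine functions that are at most $0$ on the subset and at least $1$ on its complement, and multiples of these serve as the $l_i$ in Step~3. Thus $\mathcal S$ has polynomial size. For fixed $B$, all steps take polynomial time. By construction, $N\LL(F)=E(X,M)$.

Given $G\in\Sigma_{n,L}$, take the tree of Lemma~\ref{lem:tree} for a root that contains $[0,1]^d$ in its interior. For a small generic vector $v$, every $x+v$ with $x\in X$ avoids the boundaries of all nodes and lies in a leaf that also contains $x$. The non-empty sets $\{x\in X: x+v\in\operatorname{int}\sigma\}$ belong to $\mathcal S$. After repetitions are removed, they form a hierarchy that is admissible in Step~2. Since $G$ is affine on each final part, $E(X,M)\le N\LL(G)$.
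\end{proof}

\subsection{The best rate of efficient training}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:prg}, for all $d\ge1$, $L\ge2$ and $s>0$,
\[
\frac{s}{\gamma_+}\le t_{\rm train}(s)\le\frac{s}{\gamma_-}.
\]
The first inequality is unconditional. For $d=1$, we have $t_{\rm train}(s)=s/\lceil L/2\rceil$, and Algorithm~\ref{alg:one} attains this rate.
\end{theorem}
\begin{proof}
For a budget $n$, run Algorithm~\ref{alg:one} with $M=\lfloor n/\#\chi^\star\rfloor$, or return zero if $M=0$. Theorem~\ref{thm:instance} gives $\LL(F)\lesssim n^{-s/(\gamma_++\eps)}$, with $\eps=0$ for $d=1$.

Now suppose that an efficient algorithm attains a rate $t>s/\gamma_-$. Choose $\delta>0$ and $c\in\N$ with
\begin{equation}\label{eq:choice}
t(1-\delta)\gamma_->s(1+dL/c).
\end{equation}
Apply Lemma~\ref{lem:net} with $q_i=q:=m^c$ for odd $i$ and $q_i=1$ for even $i$. There are $k-1$ odd indices $i\le L-2$, and exactly one of $L-1$ and $L$ is odd. Hence $N=q^{\gamma_-}$. For the pseudorandom $b$, the number and the moduli of the parameters of $f_b$ are bounded by an integer $n_0\simeq q^{1+dL/c}$.

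Let $a$ be the largest power of two with $aC_0\le n_0^{-s/2}$. The data $(x_\nu,ab_\nu)$ have rate $s$. Indeed, for $n<n_0$ the zero network has loss $a^2\le n^{-s}$, and for $n\ge n_0$ the network $af_b$ has loss zero.

Run the algorithm on these data with budget $\lfloor N^{1-\delta}\rfloor$. By~\eqref{eq:choice}, with probability at least $2/3$,
\[
\LL(F)\lesssim q^{-t(1-\delta)\gamma_-}=o(a^2).
\]
Each index with $b_\nu F(x_\nu)\le0$ contributes at least $a^2/N$ to the loss, so there are only $o(N)$ such indices. This contradicts Lemma~\ref{lem:incompressible}.
\end{proof}

The alternating widths in this proof only serve to make the gap as large as possible. The phenomenon is present for other architectures as well.

\begin{corollary}\label{cor:arch}
Fix $\alpha_1,\dots,\alpha_L>0$ and $0<\eps<1$. Let $\chi_n$ have the widths $w_i=\lceil n^{\alpha_i}\rceil$.
\begin{enumerate}
\item[(i)] For all data, Algorithm~\ref{alg:one} matches the loss of every network of architecture $\chi_n$ with size $O((w_1\cdots w_L)^{d+\eps})$.
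\item[(ii)] Under Assumption~\ref{ass:prg}, no efficient algorithm with the budget
\[
\big\lfloor\big((w_1\cdots w_{L-2})^d\,w_{L-1}w_L\big)^{1-\eps}\big\rfloor
\]
reaches loss $1/4$ with probability $2/3$ for all large $n$ and all data with responses $\pm1$ that $\chi_n$ fits exactly.
\end{enumerate}
\end{corollary}
\begin{proof}
For~(i), use Lemma~\ref{lem:tree}(a) in the proof of Theorem~\ref{thm:instance}. For~(ii), let $n=m^p$ with a large fixed integer $p$, put $q_i=\lfloor w_i/m^{dL}\rfloor$, and choose $c$ with $q_i\le m^c$. For large $m$, the network of Lemma~\ref{lem:net} fits into $\chi_n$. If $p$ is large enough, the budget is at most $N^{1-\eps/2}$. A loss of at most $1/4$ on the data $(x_\nu,b_\nu)$ allows at most $N/4$ wrong signs, in contradiction to Lemma~\ref{lem:incompressible}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is consistent with~\cite{frz}, where the competitors satisfy an additional stability assumption. It shows that no choice of algorithm makes such a restriction unnecessary. Moreover, robustness under rounding is not a sufficient restriction. The hard networks have fixed depth and polynomially bounded weights, so $O(\log n)$ bits per weight represent them to any inverse polynomial accuracy.
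\end{remark}

\begin{remark}\label{rem:two}
For $L=2$, the ideal~\eqref{eq:ideal} holds if $d=1$, but it fails if $d$ is a sufficiently large constant. To see this, follow~\cite{dv} and let the input name the seed positions. Take Lemma~\ref{lem:tensor} with $J=1$ and the $m^c$ points $x_u=(e_r(u)/m)_{r\in[D]}$. A first layer of tables reads the bits $K(e_r(u))$, and a second layer $H_Q(1,\cdot)$ returns $b(u)$. This takes $O(m)$ parameters. The proof of Theorem~\ref{thm:main} then gives $t_{\rm train}(s)\le s/c$ for $d\ge D$.
\end{remark}

\section{Generalization error}
We now consider a measurable response function $y\colon[0,1]^d\to[-1,1]$ and
\[
\GG(F)=\int_{[0,1]^d}|F(x)-y(x)|^2\,dx.
\]
Fix $\kappa\ge1$. We say that $y$ has rate $s$ if for each $n$ there is $G\in\Sigma_{n,L}$, with parameters bounded by $n^\kappa$ in modulus, such that $\GG(G)\le n^{-s}$. An algorithm may request independent samples $(x,y(x))$ with $x$ uniformly distributed. At cost $p$, it receives some rational approximation of a sample with accuracy $2^{-p}$. We define $t_{\rm gen}(s)$ as in Definition~\ref{def:opt}, with $\GG$ in place of $\LL$ and running time polynomial in the budget.

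Polynomially many samples contain enough information for the full rate $s$. After rounding the weights and clipping the output, there are $\exp(O(n\log n))$ competitors, and Hoeffding's inequality estimates all their errors at once. Any loss in the rate is therefore due to computation.

If $L$ is odd, Algorithm~\ref{alg:one} spends a factor $n^d$ on the last hidden layer, although that layer acts on each simplex as a shallow network with only $O(n)$ parameters. We now avoid this waste.

\subsection{Sparse expansion of neurons on a simplex}
Fix $A\in\N$ and put $\eta=n^{-A}$. A \emph{grid simplex} is a non-degenerate simplex $\Delta\subseteq[0,1]^d$ with vertices in $\eta^3\Z^d$. With its barycentric coordinates $\lambda_0,\dots,\lambda_d$, put $\Delta_\eta=\{\min_i\lambda_i\ge\eta\}$. The next lemma localizes the known sparsity of ridgelet expansions~\cite{candes,go}. We include a proof of the form we need.

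\begin{lemma}\label{lem:frame}
Fix $p,\eps>0$. For each grid simplex $\Delta$, there are $n^{O(1)}$ real functions $g_\nu$ supported in $\Delta$, with values and Lipschitz constants bounded by $n^{O(1)}$, such that:
\begin{enumerate}
\item[(i)] $\sum_\nu\langle f,g_\nu\rangle^2\le\|f\|^2_{L^2(\Delta)}$ for all $f$. By duality, $\|\sum_\nu c_\nu g_\nu\|_{L^2}\le\|c\|_{\ell^2}$.
\item[(ii)] Let $h=\phi(l)$, where $l$ is affine with coefficients in $[-1,1]$. Then
\[
\Big\|h-\sum_\nu\langle h,g_\nu\rangle g_\nu\Big\|_{L^2(\Delta_\eta)}\lesssim n^{-p}.
\]
After removing $O(n^\eps)$ indices, the sequence $(\langle h,g_\nu\rangle)_\nu$ has $\ell^2$-norm $O(n^{-p})$.
\item[(iii)] For each fixed $p'$, one can compute in polynomial time a network of size $O(n^\eps)$ and depth $O(\log n)$ that approximates $g_\nu$ uniformly within $n^{-p'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Cutoffs.} Take a smooth $\alpha$, supported in $[1/2,2]$, with $\sum_{i\in\Z}\alpha(2^i\lambda)^2=1$ for $\lambda>0$. For integer vectors $q=(q_0,\dots,q_d)$ with $1\le2^{q_i}\le2/\eta$, let
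\[
\beta_q=\prod_{i=0}^d\alpha(2^{q_i}\lambda_i).
\]
These $O(\log^{d+1}n)$ functions are supported in $\Delta$. They satisfy $\sum_q\beta_q^2\le1$, with equality on $\Delta_\eta$. If $\beta_q\ne0$, then $2^{q_{i_0}}\le2(d+1)$ for some $i_0$. In the coordinates $z=(2^{q_i}\lambda_i)_{i\ne i_0}$, the function $\beta_q$ is therefore supported in $[0,2]^d$, with derivatives of each order bounded independently of $q$, $\Delta$ and $n$. This change of coordinates and its inverse have coefficients of size $n^{O(1)}$.

\emph{Step 2: The frame.} Take a smooth partition $\sum_{j,\omega}W_{j,\omega}^2=1$ of frequency space as follows. For $j=0$, there is one window around the origin. For $j\ge1$, the direction $\omega$ runs through a $2^{-j}$-separated set of unit vectors, and $W_{j,\omega}(\xi)$ is the product of $\alpha(2^{-j}|\xi|)$ and an angular cutoff to $|\xi/|\xi|-\omega|\lesssim2^{-j}$, whose derivatives of order $i$ on the sphere are $O(2^{ij})$.

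Let $U=U_{j,\omega}$ be the linear map that stretches $\omega$ by $2^j$ and fixes $\omega^\perp$. The functions $W_{j,\omega}\circ U$ are supported in a fixed ball and have uniformly bounded derivatives of each order. Expanding $(\hat fW_{j,\omega})\circ U$ in a Fourier series on a cube containing this ball shows that
\[
\psi_{j,\omega,\ell}(z)=2^{j/2}\Psi_{j,\omega}(Uz-h_0\ell),\qquad\ell\in\Z^d,
\]
is a Parseval frame of $L^2(\R^d)$. Here $h_0>0$ is a constant, and $\hat\Psi_{j,\omega}$ is a constant multiple of $W_{j,\omega}\circ U$. In particular, the $\Psi_{j,\omega}$ form a bounded set of Schwartz functions.

For each $q$, transport this frame isometrically to the variable $x$, multiply it by $\beta_q$, and split it into real and imaginary parts. The resulting infinite family satisfies~(i) and reproduces $f$ as $\sum_q\beta_q^2f$. Let $Z=n^\delta$ with a small fixed $\delta>0$. We keep the indices with $j\le J$ and $|\ell|\le2^jZ$, where $J$ is a large multiple of $\log n$.

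\emph{Step 3: Sparsity.} Fix $q$ and write $\beta=\beta_q$. On $[0,2]^d$, the neuron is a combination, with coefficients $n^{O(1)}$, of $O(1)$ functions $\phi(\theta\cdot z-t)$ with $|\theta|=1$ and $|t|\lesssim1$. We may assume that $h$ has this form, since the estimates below absorb any fixed power of $n$. Call a quantity negligible if it is $O(n^{-i})$ for every $i$.

We first treat the discarded indices. Since $\|\beta h\|_{H^1}\lesssim1$, the coefficients $\langle\beta h,\psi_{j,\omega,\ell}\rangle$ with $j>J$ have $\ell^2$-norm $O(2^{-J})$. If $j\le J$ and $|\ell|>2^jZ$, then $|Uz-h_0\ell|\gtrsim|\ell|$ on $[0,2]^d$, so these coefficients have negligible $\ell^2$-norm. Together with~(i) for the infinite family, this proves the first part of~(ii).

Among the kept indices, we remove all $O(Z^{3d})$ with $2^j\le Z$. Let $2^j>Z$. We can write $\beta h=\beta(z)\tilde h(\theta\cdot z)$ with a compactly supported Lipschitz function $\tilde h$, whose Fourier transform has bounded $L^1$-norm. Thus $\widehat{\beta h}$ is a superposition of translates of $\hat\beta$ along $\R\theta$, and
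\[
|\widehat{\beta h}(\xi)|\le C_i\big(1+\operatorname{dist}(\xi,\R\theta)\big)^{-i}\qquad\text{for all }i.
\]
If $\omega$ has distance more than $Z2^{-j}$ from $\pm\theta$, then $\operatorname{dist}(\xi,\R\theta)\gtrsim Z$ on the support of $W_{j,\omega}$, and the coefficient is negligible.

There remain $O(Z^{d-1})$ directions per level. Fix one, and let $Y=\{z\in[0,2]^d:\theta\cdot z=t\}$. Outside the convex set $V_\ell=\{|Uz-h_0\ell|\le Z\}$, the function $\psi_{j,\omega,\ell}$ is negligible. If $V_\ell$ misses $Y$, then $h$ agrees on $V_\ell\cap[0,2]^d$ with one of the affine functions $l=0$ or $l=\theta\cdot z-t$. Up to a negligible error, the coefficient is then $\langle\beta l,\psi_{j,\omega,\ell}\rangle$. This is negligible as well, since $\beta l$ is smooth and $\psi_{j,\omega,\ell}$ has only frequencies larger than $Z/2$. For $z,z'\in Y$, we have
\[
|\omega\cdot(z-z')|=|(\omega\mp\theta)\cdot(z-z')|\lesssim Z2^{-j}.
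\]
Hence $UY$ has diameter $O(Z)$, and only $O(Z^d)$ sets $V_\ell$ meet $Y$. We remove those indices, too.

Summing over $q$ and $j$, we have removed $O(Z^{3d}\log^{d+2}n)=O(n^\eps)$ indices. The polynomially many others are uniformly negligible. This proves~(ii).

\emph{Step 4: Networks.} Up to a factor $n^{O(1)}$, each $g_\nu$ is the composition of an affine map with the real or imaginary part of $\beta(z)\Psi_{j,\omega}(z')$. These functions of $2d$ variables form a bounded set in the Schwartz class. Clipping their arguments to $[-Z,Z]^{2d}$ causes a negligible error.

By~\cite[Theorem~1]{yarotsky}, each function in the unit ball of $W^{i,\infty}([0,1]^{2d})$ is approximated within $\epsilon$ by a network of size $O(\epsilon^{-2d/i}\log(1/\epsilon))$ and depth $O(\log(1/\epsilon))$. Removing the skip connections of that network costs another logarithmic factor. After rescaling the cube, we obtain size $O(Z^{2d}n^{C/i}\log^2n)$ with $C$ independent of $i$. This is $O(n^\eps)$ for large $i$. The only weights that depend on the function are its Taylor coefficients at grid points. For explicitly chosen cutoffs, quadrature computes them to inverse polynomial accuracy in polynomial time.
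\end{proof}

\subsection{Optimal generalization}
Let $\gamma=\gamma_-$ if $L$ is odd and $\gamma=\gamma_+$ if $L$ is even. Given a small $\eps>0$, fix $A\ge s+\gamma+\eps$ and a rational threshold $\tau\simeq n^{-s-\gamma}$. We use Lemma~\ref{lem:frame} with a sufficiently large $p$. \emph{Cells} are the cubes of the grid $\eta^3\Z^d$ in $[0,1]^d$, and $\operatorname{clip}$ denotes truncation to $[-1,1]$.

\begin{algorithm}\label{alg:two}
Input: $n$ and samples of $y$.
\begin{enumerate}
\item For each grid simplex $\Delta$, estimate the vector $(\langle y,g_\nu\rangle)_\nu$ by $\hat c$, with $\ell^2$-error at most $\sqrt\tau$. Keep the $N_\Delta$ entries with $\hat c_\nu^2>\tau$. Build a network $F_\Delta$ of size $O(n^\eps N_\Delta)$ that is uniformly within $\sqrt\tau$ of the sum of the kept terms $\hat c_\nu g_\nu$.
\item For each $\Delta$, estimate up to a factor of two
\[
\cost(\Delta):=\tau(1+N_\Delta)+\|y-F_\Delta\|^2_{L^2(\Delta_\eta)}.
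\]
\item Cover the cells by the greedy algorithm for weighted set cover. A simplex $\Delta$ covers the cells contained in $\Delta_{2\eta}$ at its estimated cost. A cell may also cover itself at the cost of its volume.
\end{enumerate}
Output: with the maximum taken over the chosen simplices (and $F=0$ if there are none),
\[
F=\max_\Delta\ \min\Big\{\operatorname{clip}(F_\Delta),\ \operatorname{clip}\big(2\eta^{-1}\min_i\lambda_i^\Delta-3\big)\Big\}.
\]
\end{algorithm}

\begin{lemma}\label{lem:two}
Algorithm~\ref{alg:two} runs in polynomial time. If $y$ has rate $s$, then with probability at least $2/3$ the output has size $O(n^{\gamma+4\eps})$ and depth $O(\log n)$, and it satisfies $\GG(F)\lesssim n^{-s+3\eps}$.
\end{lemma}
\begin{proof}
We need polynomially many integrals of polynomially bounded functions to inverse polynomial accuracy. By Hoeffding's inequality, polynomially many samples of polynomial precision make all estimates correct with probability at least $2/3$. Assume that they are. Let $G\in\Sigma_{n,L}$ be a competitor with $\GG(G)\le n^{-s}$, and put $e=y-G$.

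\emph{Step 1: Good simplices.} Triangulate the cube and apply Lemma~\ref{lem:tree}, using part~(b) if $L$ is odd. We obtain $M$ simplices $\sigma$, on each of which $G$ is a linear combination of $w$ neurons with all parameters bounded by $n^{O(1)}$. Here $w=n+1$ for odd $L$ and $w=2$ for even $L$. In both cases, $Mw\lesssim n^{\gamma+\eps}$.

If some height of $\sigma$ is smaller than $\eta$, then $|\sigma|\lesssim\eta$ and we ignore $\sigma$. Otherwise, its barycentric coordinates are $\eta^{-1}$-Lipschitz. Move each vertex towards the barycenter by the fraction $\eta$ and round it to the grid. Rounding changes the barycentric coordinates by $O(\eta^2)$. For large $n$, we obtain a grid simplex $\Delta\subseteq\sigma$ whose barycentric coordinates differ from those of $\sigma$ by $O(\eta)$ on $\sigma$. Thus all points of $\sigma$ outside a set of volume $O(\eta)$ lie only in cells contained in $\Delta_{2\eta}$. The cells that none of these simplices covers have total volume $O(M\eta)=O(n^{-s})$.

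\emph{Step 2: Their cost.} Fix one such $\Delta\subseteq\sigma$, and apply Lemma~\ref{lem:frame}(ii) to the $w$ neurons. If $p$ is large, the expansion reproduces $G$ on $\Delta_\eta$ with error $O(\sqrt\tau)$. Moreover, outside a set of $O(wn^\eps)$ indices, the coefficients of $G$ have $\ell^2$-norm $O(\sqrt\tau)$. By Lemma~\ref{lem:frame}(i), the coefficients of $e$ have $\ell^2$-norm at most $\|e\|_{L^2(\sigma)}$. Therefore
\[
\sum_\nu\min\{\hat c_\nu^2,\tau\}\lesssim\tau wn^\eps+\|e\|_{L^2(\sigma)}^2.
\]
The left-hand side equals $\tau N_\Delta$ plus the squared norm of the entries that were not kept. By Lemma~\ref{lem:frame}(i) again, the full expansion of $y=G+e$ differs from $y$ by $O(\sqrt\tau+\|e\|_{L^2(\sigma)})$ in $L^2(\Delta_\eta)$, and a change of the coefficients changes the sum by at most its $\ell^2$-norm. It follows that
\[
\cost(\Delta)\lesssim\tau wn^\eps+\|e\|^2_{L^2(\sigma)}.
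\]
Summing over $\sigma$ and adding the uncovered cells, we find a cover of cost
\[
O(\tau Mwn^\eps+n^{-s})=O(n^{-s+2\eps}).
\]
The greedy algorithm is optimal up to the factor $1+\log(\text{number of cells})$~\cite{chvatal}. Hence the true cost $\mathcal C$ of the computed cover is $O(n^{-s+2\eps}\log n)$.

\emph{Step 3: The output.} The second argument of the minimum in the definition of $F$ equals $1$ on $\Delta_{2\eta}$ and $-1$ outside $\Delta_\eta$. Let $x\in\Delta_{2\eta}$ for a chosen $\Delta$. Then $F(x)$ is at least $\operatorname{clip}(F_\Delta(x))$, and it is at most the largest $\operatorname{clip}(F_{\Delta'}(x))$ over the chosen $\Delta'$ with $x\in\Delta'_\eta$. Hence
\[
|F(x)-y(x)|^2\le\sum_{\Delta'\text{ chosen}}\mathbf 1_{\Delta'_\eta}(x)\,|F_{\Delta'}(x)-y(x)|^2.
\]
On the cells that cover themselves, $|F-y|\le2$. Altogether, $\GG(F)\le4\mathcal C$.

Finally, the chosen simplices satisfy $\sum(1+N_\Delta)\le\mathcal C/\tau\lesssim n^{\gamma+2\eps}\log n$. A binary tree computes the maximum with linear size and logarithmic depth. Padding all parts to the same depth costs at most a factor $O(\log n)$. This gives the stated size and depth.
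\end{proof}

\begin{theorem}\label{thm:gen}
Let $L\ge2$ and $s>0$. Under Assumption~\ref{ass:prg},
\[
t_{\rm gen}(s)=\frac{s}{1+d(L-1)/2}\quad\text{for all $d\ge1$ and odd $L$}.
\]
For even $L$, we have $s/\gamma_+\le t_{\rm gen}(s)\le s/\gamma_-$. In particular, $t_{\rm gen}(s)=s/\lceil L/2\rceil$ for $d=1$ and every $L\ge2$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:two} with the largest $n$ for which the size bound of Lemma~\ref{lem:two} respects the budget. Return zero if there is no such $n$ or the output is too large. This attains the rate $(s-3\eps)/(\gamma+4\eps)$ for every small $\eps$. Hence $t_{\rm gen}(s)\ge s/\gamma$ unconditionally.

Suppose that an efficient algorithm attains $t>s/\gamma_-$. Choose $\delta$, $N$, $n_0$, $a$ and $b$ as in the proof of Theorem~\ref{thm:main}, and let $y=af_b$. Then $|y|\le n_0^{-s/2}$, and $y$ is a network whose size and parameters are bounded by $n_0$. Thus $y$ has rate $s$. By Lemma~\ref{lem:net}(i), a circuit that is given $b$ can supply the samples, by evaluating $af_b$ at random points of a fine dyadic grid. With the budget $\lfloor N^{1-\delta}\rfloor$, the algorithm achieves $\GG(F)=o(a^2)$ with probability at least $2/3$.

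Independently, draw one uniform point from each $E_\nu$. On the event above, the expected number of these points with $|F-y|\ge a/4$ is at most
\[
\frac{N}{c_0}\cdot\frac{16\,\GG(F)}{a^2}=o(N).
\]
At all the other points, $b_\nu F>a/4$ by Lemma~\ref{lem:net}(ii). Since $F$ has a description of polynomial length, its Lipschitz constant is at most $\exp(m^{O(1)})$. Rounding the points to polynomially many bits therefore preserves $b_\nu F>0$. Hence the event of Lemma~\ref{lem:incompressible} has probability at least $2/3-o(1)$, which is a contradiction.
\end{proof}

\begin{remark}
The same proof applies if the algorithm may choose its own rational sample points, since the circuit can evaluate $f_b$ there. Thus adaptive sampling does not improve the rate.
\end{remark}

\begin{remark}
For $d\ge2$, we have not determined the exact rate for even $L$, nor for odd $L$ and arbitrary data points. In these cases, the denominator lies between $\gamma_-$ and $\gamma_+=\gamma_-+d-1$. Whether the ideal~\eqref{eq:ideal} can be attained for deep networks remains open only for $L=2$ and the finitely many dimensions $d\ge2$ not covered by Remark~\ref{rem:two}. For $d\ge2$, the running times of both algorithms are polynomials of high degree, and we make no claim about their practical performance.
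\end{remark}

\end{document}
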